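\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SM}{\textnormal{\textsc{SoftModes}}}
\newcommand{\E}{\mathbb{E}}

\title{Clustering in the Boolean Block Model:\\ A Short Analysis of Soft Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority voting loses the cluster structure of sparse binary data. Gavva, Karthik C.\ S.\ and Punna made this observation about the $k$-modes algorithm and proposed a randomized replacement, $\SM(t)$. We give a short proof of their main theorem, based on the fact that in the second iteration of \SM\ each planted block moves as a whole. For $t=1$ a symmetry then gives exact recovery, without their assumption of small noise. For $t>1$ the only other outcome is an empty cluster, on which their algorithm is undefined. If it restarts there, their accuracy bound of $0.74$ improves to $1$. An example shows that the bound cannot hold with high probability unless such a rule is specified.
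\end{abstract}

\section{Introduction}

Many clustering algorithms alternate between sending points to their nearest centers and recomputing the centers. For categorical data the standard example is $k$-modes \cite{Huang}, which uses Hamming distance and coordinatewise voting. On sparse binary data every vote may be won by $0$, and the centers then carry no information.

Gavva, Karthik C.\ S.\ and Punna \cite{GKP} studied this effect in the \emph{Boolean Block Model}. There are $n$ points in $\{0,1\}^d$, forming two equal blocks. Each block has density $p$ on its own half of the features and density $q$ on the other half, where $q<p<1/2$. Their algorithm $\SM(t)$ replaces each vote by a biased coin, with a parameter $t\ge1$ controlling the bias. Their main theorem \cite[Theorem 3.1]{GKP} asserts that, with high probability,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $k$-modes has accuracy at most $0.51$;
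\item $\SM(t)$ has accuracy at least $0.74$ for every finite $t\ge 1$;
\item $\SM(1)$ makes no mistake if $q$ is sufficiently small.
\end{enumerate}
They ask whether the condition on $q$ in (iii) can be removed. Our proof does not need it.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For all $q<p<1/2$, the accuracy of $k$-modes is at most $0.51$, while $\SM(1)$ finds the two blocks exactly in two iterations. For every finite $t$, the second iteration of $\SM(t)$ either finds the two blocks exactly or leaves a cluster empty.
\end{theorem}

Claim (ii) needs a correction. The update rule of \cite{GKP} divides by the size of a cluster, and for some parameters this size is zero with probability about $1/2$. If the empty cluster is dropped, keeps its old center, or is given a data point as its center, then (ii) is false (Proposition~\ref{prop:example}). We prove it, with accuracy $1$, when an empty cluster triggers a restart. We also prove that the bound $0.74$ holds in expectation under every rule.

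The proof in \cite{GKP} works through combinations of seed positions and rounding rules. When both seeds lie in one block, it expands the second-iteration distances for $t=1$ as rational expressions in four variables and compares them as $q\to0$. It does not treat $1<t<\infty$ in that case.

We avoid this comparison. Up to a negligible error, the distance from a point to a new center depends only on the point's block and on the proportion in which the cluster mixes the blocks. The central limit theorem rules out ties, so all points of a block choose the same center. There is no need to know which one. If the blocks choose differently, the clustering is exact, and otherwise a cluster is empty. For $t=1$ the distance is affine in the proportion, which forces different choices.

\subsection{Related Works}

The closest work is \cite{GKP}, and we know of no other proof of its theorem. We use none of its results, but several of its ideas: the collapse of $k$-modes to the zero vector, the two cases for the seeds, the description of the first clusters as mixtures with weights $\alpha,\beta$, the anti-concentration of the seeds' weights, and the stability of the planted partition. What we add is the limit law of $(\alpha,\beta)$ and its use, through the single formula \eqref{eq:dist}, in place of explicit comparisons.

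Two-round recovery from randomly chosen data points was proved for a variant of EM by Dasgupta and Schulman \cite{DS}, and extended to Bernoulli templates by Barbu, Wu and Wu \cite{BWW}. Those algorithms take extra seeds so that every component receives one, and prune afterwards. Lu and Zhou \cite{LZ} analyze Lloyd's algorithm from a sufficiently good initialization. Redrawing one coordinate, as in Step 2 below, is the usual way to bound the influence of a variable on a threshold function; see \cite{OD}.

\section{The Model and the Rounding Algorithms}

\paragraph{Data.} The points form blocks $C_1,C_2$ of size $n/2$, and the features form sets $D_1,D_2$ of size $m=d/2$. All entries are independent bits. For $x\in C_i$, the mean of $x_j$ is $p$ if $j\in D_i$ and $q$ otherwise. The \emph{accuracy} of a partition into two clusters is the fraction of correctly placed points under the better matching of clusters to blocks. It is always at least $1/2$. Writing $\|\cdot\|$ for the $\ell_1$ norm, the Hamming distance between binary vectors is
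\begin{equation}\label{eq:id}
\|x-c\|=\|x\|+\sum_j c_j(1-2x_j).
\end{equation}

\paragraph{Algorithms.} The initial centers, or \emph{seeds}, are two distinct data points chosen uniformly at random. An iteration sends each point to its nearer center, with ties settled by independent fair coins. It then computes a new center $c$ for each cluster $S$ from the frequencies $\bar S_j=|S|^{-1}\sum_{x\in S}x_j$. In $k$-modes, $c_j$ is the majority bit. In $\SM(t)$, the $c_j$ are independent bits with means $f(\bar S_j)$, where
\[
f(z)=\frac{z^t}{z^t+(1-z)^t}.
\]
We then say that $c$ is \emph{drawn from} $S$. The function $f$ is strictly increasing and Lipschitz on $[0,1]$, and real analytic on $(0,1)$.

The version \emph{with restarts} begins again from fresh seeds whenever a cluster is empty. A run ends after $T$ iterations. Stopping earlier when two consecutive partitions agree, as in \cite{GKP}, does not affect our results, since they describe every iteration from the second on.

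\paragraph{Probability.} ``With high probability'' (w.h.p.) means with probability tending to $1$, and $o(1)$ denotes a quantity tending to $0$ in probability. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item Let $X$ be a sum of $N$ independent variables in $[-1,1]$, with mean $\mu$ and variance $\sigma^2$. Then $\Pr(|X-\mu|\ge\varepsilon N)\le2e^{-\varepsilon^2N/2}$ (Hoeffding \cite{Hoe}). If $\sigma>0$, the distribution function of $(X-\mu)/\sigma$ is uniformly within $O(1/\sigma)$ of the standard normal one, $\Phi$ (Berry--Esseen \cite[XVI.5]{Fel}).
\item If $X_n$ converges in law to an almost surely nonzero limit, then $o(1)/X_n=o(1)$ (Slutsky).
\item A real analytic function on a connected open subset of $\mathbb{R}^k$ either vanishes identically or has a zero set of measure zero \cite{Mit}.
\end{enumerate}

\section{Performance of Hard and Soft Rounding in the Block Model}

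\begin{theorem}\label{thm:main}
Fix $0\le q<p<1/2$ and $1\le t<\infty$. Let $n\to\infty$ with $d/\log n\to\infty$ and $2\le T\le n^{O(1)}$. The following hold w.h.p.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\log d=o(n)$, then $k$-modes has accuracy at most $0.51$ in all iterations $2,\dots,T$.
\item $\SM(t)$ either has accuracy $1$ in all iterations $2,\dots,T$, or has an empty cluster in iteration $2$. The first alternative holds if $t=1$ or if the seeds lie in different blocks.
\item If $T\to\infty$, then $\SM(t)$ with restarts ends with accuracy $1$.
\end{enumerate}
Moreover, under any rule for empty clusters, the expected accuracy of $\SM(t)$ is at least $3/4-o(1)$.
\end{theorem}

The hypotheses allow $d=(\log n)^C$ for every $C>1$ and $d=n^C$ for every $C>0$. Remark~\ref{rem:d} explains why $d$ must be restricted.

\begin{proof}
\textbf{Step 1: The first assignment.}
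Let $u,v$ be the seeds. Conditionally on them, the other points are assigned independently, according to the sign of
\[
\Delta(x)=\|x-v\|-\|x-u\|=\sum_j(v_j-u_j)(1-2x_j).
\]
Let $\alpha$ and $\beta$ be the conditional probabilities that a non-seed point of $C_1$, respectively $C_2$, joins $u$. Let $\eta$ be the larger of the two conditional probabilities that $|\Delta(x)|\le2$. We show that $\eta=o(1)$ and describe the limit law of $(\alpha,\beta)$.

Put $W_i=\sum_{j\in D_i}(v_j-u_j)$. For $x\in C_i$, the conditional mean $\mu_i$ and variance $\sigma_i^2$ of $\Delta(x)$ are given by
\[
\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix}
=\begin{pmatrix}1-2p&1-2q\\1-2q&1-2p\end{pmatrix}
\begin{pmatrix}W_1\\W_2\end{pmatrix},
\qquad
\sigma_i^2=4\sum_j(v_j-u_j)^2\operatorname{Var}(x_j).
\]
The matrix is invertible, since $0<1-2p<1-2q$. By symmetry there are two cases.

\emph{Case 1: $u\in C_1$ and $v\in C_2$.} By the law of large numbers, $\mu_1/m$ and $-\mu_2/m$ tend to $2(p-q)^2>0$. Hoeffding's inequality gives $\eta=o(1)$ and $(\alpha,\beta)\to(1,0)$.

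\emph{Case 2: $u,v\in C_1$.} Suppose first that $q>0$. Then $(W_1,W_2)/\sqrt m$ converges in law to a nondegenerate centered Gaussian vector, and each $\sigma_i^2/m$ tends to a positive constant. Hence $(\mu_1/\sigma_1,\mu_2/\sigma_2)$ also has a nondegenerate Gaussian limit. By Berry--Esseen,
\[
\eta=o(1),\qquad \alpha=\Phi(\mu_1/\sigma_1)+o(1),\qquad \beta=\Phi(\mu_2/\sigma_2)+o(1).
\]
So the limit law of $(\alpha,\beta)$ has a density on the square $(0,1)^2$.

If $q=0$, the same argument applies to $C_1$, with $W_2=0$, while $\Delta(x)=W_1$ for every $x\in C_2$. Name the seeds so that $W_1\le0$. Then w.h.p.\ $W_1<-2$ and $\beta=0$. Again $\eta=o(1)$, and the limit law of $\alpha$ has a density on $(0,1/2)$.

\medskip\noindent
\textbf{Step 2: Clusters are mixtures.}
For $s\in[0,1]$, let $\pi_j(s)$ be $sp+(1-s)q$ if $j\in D_1$ and $sq+(1-s)p$ if $j\in D_2$. Say that a set $S$ of points has \emph{share} $s$ if the average over $j$ of $|\bar S_j-\pi_j(s)|$ is $o(1)$. We claim that the clusters of $u$ and $v$ have shares
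\[
a=\frac{\alpha}{\alpha+\beta}\qquad\text{and}\qquad b=\frac{1-\alpha}{2-\alpha-\beta},
\]
and that even the maximum error over $j$ is $o(1)$ when $\log d=o(n)$.

Condition on the seeds. Take a non-seed point $x\in C_1$ and redraw the bit $x_j$, keeping the tie-breaking coin. The new point joins $u$ with probability $\alpha$, independently of the old bit. Since $\Delta(x)$ moves by at most $2$, the assignment changes with probability at most $\eta$. Thus
\[
\bigl|\Pr(x\text{ joins }u\text{ and }x_j=1)-\alpha\,\E x_j\bigr|\le\eta,
\]
and likewise on $C_2$ with $\beta$. For the cluster $S$ of $u$ this gives
\[
\E|S|=\tfrac n2(\alpha+\beta)+O(1),\qquad
\E\sum_{x\in S}x_j=\tfrac n2(\alpha+\beta)\pi_j(a)+O(\eta n+1).
\]
Each count is a sum of $n$ independent indicators, so its expected deviation from its mean is at most $\sqrt n$. By Markov's inequality, the deviations are $o(n)$ on average over $j$. If $\log d=o(n)$, Hoeffding's inequality and a union bound make their maximum $o(n)$. The limit of $\alpha+\beta$ lies in $(0,2)$ almost surely, so (F2) lets us divide the counts. This proves the claim for $u$, and $v$ is symmetric. The same deviation bound shows that $C_1$ and $C_2$ have shares $1$ and $0$.

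\medskip\noindent
\textbf{Step 3: Hard rounding.}
If $\log d=o(n)$, all frequencies in the first two clusters are at most $p+o(1)$. So w.h.p.\ $k$-modes sets both centers to zero. While they remain zero, the partitions are decided by the tie-breaking coins, which we toss in advance. For a cluster $S$ chosen by these coins, $\sum_{x\in S}(1-2x_j)$ has mean $(1-p-q)n/2$. By Hoeffding's inequality it is positive, so that the majority bit is again $0$, except with probability $e^{-\Omega(n)}$. Likewise, such a partition has accuracy above $0.51$ with probability $e^{-\Omega(n)}$. A union bound over these $O(dT)=e^{o(n)}$ events proves (a).

\medskip\noindent
\textbf{Step 4: Soft rounding.}
Define
\[
g(s)=(1-2p)\,f\bigl(sp+(1-s)q\bigr)+(1-2q)\,f\bigl(sq+(1-s)p\bigr).
\]
If $c$ is drawn from a set $S$ of share $s$, then
\begin{equation}\label{eq:dist}
\frac{\|x-c\|-\|x\|}{m}=
\begin{cases}g(s)+o(1),&x\in C_1,\\ g(1-s)+o(1),&x\in C_2,\end{cases}
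\end{equation}
uniformly over all points and over $T$ independent draws of $c$. To see this, make three replacements in the sum in \eqref{eq:id}. First replace $c_j$ by $f(\bar S_j)$, its mean given the data and $S$. Next replace $f(\bar S_j)$ by $f(\pi_j(s))$, which is constant on each $D_i$. Finally replace $\sum_{j\in D_i}(1-2x_j)$ by its mean. The second replacement costs $o(m)$ because $f$ is Lipschitz. The other two cost $o(m)$ by Hoeffding's inequality and a union bound over $O(nT)=e^{o(d)}$ events.

Since
\begin{equation}\label{eq:gap}
g(0)-g(1)=2(p-q)\bigl(f(p)-f(q)\bigr)>0,
\end{equation}
formula \eqref{eq:dist} shows that every point prefers a center drawn from its own block to one drawn from the other. So w.h.p.\ the planted partition, once reached, persists through iteration $T$.

Now consider iteration $2$. By \eqref{eq:dist}, for every $x\in C_i$ the distance to the second center minus the distance to the first is $m(G_i+o(1))$, where
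\[
G_1=g(b)-g(a),\qquad G_2=g(1-b)-g(1-a).
\]
These are continuous functions of $(\alpha,\beta)$ wherever $0<\alpha+\beta<2$. At the corner $(1,0)$ they are nonzero and of opposite signs, by \eqref{eq:gap}. They are analytic on the square $(0,1)^2$ and on the segment $(0,1)\times\{0\}$. Both sets have that corner in their closure, so by (F3) the $G_i$ are nonzero almost everywhere on each. By Step 1, in every case $G_i$ converges in law to an almost surely nonzero limit. By (F2), w.h.p.\ the sign of $G_i$ decides the assignment of every point of $C_i$.

If the two signs differ, the partition is the planted one. If they agree, a cluster is empty. In Case 1 they differ w.h.p., since $(\alpha,\beta)\to(1,0)$. For $t=1$ they differ because $g$ is affine, so that $G_2=-G_1$. This proves (b).

Finally, the seeds lie in different blocks with probability greater than $1/2$. By (b), the expected accuracy is therefore at least $\frac12\cdot1+\frac12\cdot\frac12-o(1)$. For (c), fix $K$ and consider $K$ attempts on the same data with independent seeds. W.h.p.\ (b) holds for all of them, so each either succeeds or triggers a restart after two iterations. All $K$ fail with probability at most $2^{-K}+o(1)$, and $K$ is arbitrary.
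\end{proof}

\begin{remark}
The theorem also holds when the second seed is sampled with probability proportional to its distance from the first. By Hoeffding's inequality, all distances within a block are $(p+q-p^2-q^2+o(1))d$, and all distances between blocks are $(p+q-2pq+o(1))d$. On such data, each pair of seeds has at most a constant times its uniform probability, so the high-probability statements carry over. Different blocks are still chosen with probability at least $1/2$.
\end{remark}

\section{Examples}

The second alternative of Theorem~\ref{thm:main}(b) does occur, and three natural ways of continuing without a restart all fail.

\begin{proposition}\label{prop:example}
In Theorem~\ref{thm:main}, take $p=1/4$, $q=0$ and $t=3$. With probability $1/2-o(1)$, a cluster is empty in iteration $2$. If that cluster is dropped, keeps its old center, or receives a data point as its center, then with probability $1/2-o(1)$ the accuracy is at most $1/2+1/n$ in all iterations $2,\dots,T$.
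\end{proposition}

\begin{proof}
Call the left side of \eqref{eq:dist} the \emph{excess} of $c$ at $x$. Each point picks the center of smaller excess. Here $g(s)=\frac12f(s/4)+f((1-s)/4)$, with $f(1/4)=1/28$ and $f(1/6)=1/126$. Hence
\[
g(0)>g(1)=\tfrac1{56},\qquad g(s)\le\tfrac32f(\tfrac16)=\tfrac1{84}\quad\text{for }s\in[\tfrac13,\tfrac23].
\]
The seeds lie in one block with probability $1/2-o(1)$. By Case 2, w.h.p.\ we then have $a=1$ and $b=(1-\alpha)/(2-\alpha)\in(1/3,1/2)$. By \eqref{eq:dist}, every point picks the second center in iteration $2$.

The whole data set, with or without one point, has share $1/2$. Centers drawn from it have excess at most $1/84+o(1)$ everywhere. The old center of the empty cluster has excess at least $1/56-o(1)$ everywhere, so it never regains a point. A data point $z$ used as a center has excess at least $p(1-2p)-o(1)=1/8-o(1)$ at every other point, by \eqref{eq:id} and Hoeffding's inequality. Its cluster is therefore $\{z\}$, and the center drawn from $\{z\}$ is $z$ again. Dropping the cluster gives accuracy $1/2$.
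\end{proof}

\begin{remark}\label{rem:d}
If $d=o(\log n)$, then w.h.p.\ both blocks contain many copies of the zero vector, which rules out exact recovery.

Part (a) also needs some upper bound on $d$. Fix $n$ and let $d\to\infty$. Seeds from different blocks then give the planted partition w.h.p. Let $h(z)$ be the probability that the majority of $n/2$ independent bits of mean $z$ is $1$, with ties settled at random. The two majority centers have equal expected weight. A bit is nonnegatively correlated with a majority in which it takes part, so a point has expected overlap at least $m(ph(p)+qh(q))$ with its own center. With the other center it has the smaller expected overlap $m(ph(q)+qh(p))$. By the law of large numbers over the features, $k$-modes keeps the planted partition w.h.p. So (a) fails if $d$ grows fast enough with $n$.
\end{remark}

\section{Conclusion}

In the two-block model, one function $g$ of the mixing proportion determines the outcome of soft rounding. This gives exact recovery for $t=1$ throughout the range $q<p<1/2$, and shows that an empty cluster is the only obstacle for larger $t$. Two questions remain. Does $\SM(1)$ recover the blocks w.h.p.\ when $d=C\log n$ for a large constant $C$, if it is allowed more than two iterations? And what happens with more than two blocks, when some of them receive no seed?

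\end{document}
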